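\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eK}{\mathsf{K}}
\newcommand{\eE}{\mathsf{E}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\flux}{\mathcal{F}}

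\title{The Optimal Lower Tail of Matrix-Exponential Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random clock that replaces the unit delay should almost never ring early. For every fixed $0<a<1$, we prove that the least mass that a mean-one matrix-exponential law of order $n$ can put on $[0,a]$ is $\exp(-nJ(a)+o(n))$, where $J$ is an explicit ratio of complete elliptic integrals. No restriction is placed on the poles. As $a\uparrow1$, $J(a)\sim\pi^2(1-a)/2$, against $(1-a)^2/2$ for phase-type laws. The rescaled poles of every sequence attaining this exponent have the same nonuniform limit law on an imaginary segment, so real-spectrum and harmonic constructions are exponentially suboptimal. For the two-sided window $[1-\varepsilon,1+\varepsilon]$, the optimal exponent is $\pi\varepsilon$ to first order as $\varepsilon\downarrow0$.
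\end{abstract}

\section{Introduction}\label{sec:intro}

How closely a finite-dimensional law can imitate a deterministic delay is usually measured by its variance at unit mean. For phase-type (PH) laws of order $n$ the minimum is $1/n$, attained by the Erlang law \cite{aldous1987}. Matrix-exponential (ME) laws do better. This was observed at high orders by numerical optimization \cite{horvath2020}, and Battagliola and Peralta \cite{bp-fejer} proved it asymptotically by damping a power of the Fej\'er kernel. They later found the exact minimum for real poles, asymptotic to $\pi^2/n^2$ \cite{bp-real}, and a harmonic family, with equally spaced frequencies, of variance at most $(1+o(1))/n^2$ \cite{bp-harmonic}. These results concern subclasses of ME laws, and variance does not detect exponentially rare errors.

On the PH side, much more than the variance is known. O'Cinneide \cite{ocinneide1991} showed that the Erlang law is minimal in convex order. It follows that the probability of ending before time $a<1$ decays at best with the Cram\'er exponent $a-1-\log a$. Such early endings are the difficulty in modelling timeouts and other delays with a hard lower limit \cite{korenciak2014}. This paper finds the corresponding exponent for the whole ME class. Put
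\begin{equation}\label{eq:pn}
 p_n(a):=\inf\{\Prob(X\le a):X\in\ME(n),\ \E[X]=1\},\qquad 0<a<1.
\end{equation}
With $\eE$ the complete elliptic integral of the second kind, we prove that for each fixed $a$,
\begin{equation}\label{eq:J}
 \lim_{n\to\infty}-\frac1n\log p_n(a)=J(a):=\frac{\pi^2}{4}\int_{a/(2-a)}^1\frac{\dd k}{k\,\eE(k)^2}.
\end{equation}
This is Theorem~\ref{thm:main}. The lower bound on $p_n(a)$ is explicit at every order $n\ge12$, and the upper bound comes from a family that needs no numerical search. Theorem~\ref{thm:poles} identifies the limiting pole distribution of every optimal sequence and shows that neither real poles nor harmonic frequencies can reach $J(a)$. Theorem~\ref{thm:window} treats narrow two-sided windows.

The closest general estimates that we know for exponential sums are those of Tur\'an type \cite{nazarov1994}. They involve factors of the form $(C/a)^n$ and do not use the mean. The integral in \eqref{eq:J} is known from a different problem: it describes the decay of the prolate spheroidal eigenvalues \cite{bonami2017}, where the frequency band is prescribed. Here only the number of complex poles is prescribed, and the main task is to rule out every other way of placing them. We do so by combining a gain--phase inequality in the spirit of Bode with symmetrization. Our construction is modelled on the partial fractions of the reciprocal of a prolate function, used for quadrature by Osipov and Rokhlin \cite{osipov2014}.

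Throughout, $c$ and $C$ denote positive constants independent of $n$, $|B|$ is the Lebesgue measure of $B$, and $\log^+=\max(\log,0)$.

\section{The elliptic framework}\label{sec:framework}

We write $\ME(n)$ for the laws with a density $f(t)=\bm\alpha\,\e^{At}\bm s$ on $[0,\infty)$, where $A$ has dimension at most $n$. Equivalently, the Laplace transform is $F=p/q$ with coprime real polynomials and $\deg p<\deg q\le n$ \cite[Chapter~4]{bladt2017}. The poles of the law are the zeros of $q$, counted with multiplicity. They have negative real parts.

Let $H^r$ be the Hardy space of the half-plane $\re s>0$, and let
\[
 \Poi_xV(\omega):=\frac1\pi\int_\R\frac{x\,V(y)}{x^2+(\omega-y)^2}\,\dd y,\qquad x>0,
\]
be the Poisson integral. We use two standard facts \cite[Chapters~I--II]{garnett2007}. A function in $H^r$, $1<r<\infty$, is the Poisson integral of its boundary values. If $\Phi$ is bounded and analytic, then $\log|\Phi|$ is at most the Poisson integral of its boundary values.

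Let $\eK(k)$ and $\eE(k)$ be the complete elliptic integrals of modulus $k\in(0,1)$, and put $k'=\sqrt{1-k^2}$. Define
\begin{equation}\label{eq:j}
 j(k):=\frac{\pi}{2}\,\frac{\eK(k')-\eE(k')}{\eE(k)}=\frac{\pi^2}{4}\int_k^1\frac{\dd y}{y\,\eE(y)^2}.
\end{equation}
Both expressions vanish at $k=1$. Their derivatives agree because $\frac{\dd}{\dd k}(\eK(k')-\eE(k'))=-\eE(k')/k$ and $\frac{\dd}{\dd k}\eE(k)=(\eE(k)-\eK(k))/k$, together with Legendre's relation. Since $1\le\eE\le\pi/2$, $j$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. Note that $J(a)=j(a/(2-a))$.

Fix $a\in(0,1)$. For $k\in(0,1)$ and $\re s>0$, set
\begin{equation}\label{eq:profile}
\begin{gathered}
 \Omega_k:=\frac{\pi}{a\,\eE(k)},\qquad \beta_k:=k\Omega_k,\qquad
 h_k(s):=a\frac{\sqrt{s^2+\Omega_k^2}}{\sqrt{s^2+\beta_k^2}},\\
 Z_k(s):=j(k)-\frac12\int_0^s(h_k(z)-a)\,\dd z,
\end{gathered}
\end{equation}
with principal square roots. On the imaginary axis put $U_k(\omega):=\re Z_k(\ii\omega)$ and $m_k(\omega):=\re h_k(\ii\omega)/(2\pi)$. Thus $m_k=0$ for $\beta_k<|\omega|<\Omega_k$, and elsewhere
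\begin{equation}\label{eq:m}
 m_k(\omega)=\frac{a}{2\pi}\sqrt{\frac{\Omega_k^2-\omega^2}{\beta_k^2-\omega^2}}.
\end{equation}

\begin{lemma}[Elliptic profile]\label{lem:profile}
The following statements hold.
\begin{enumerate}
\item[(i)] $m_k$ has mass one on $(-\beta_k,\beta_k)$, and $\im Z_k(\ii\omega)\le(a\omega-\pi)/2$ for $\omega\ge\beta_k$.
\item[(ii)] $U_k$ is even, equals $j(k)$ on $[0,\beta_k]$, decreases on $[\beta_k,\Omega_k]$, and vanishes on $[\Omega_k,\infty)$.
\item[(iii)] $Z_k$ is continuous on $\re s\ge0$ and is $O(1/|s|)$ at infinity. Hence $Z_k\in H^r$ for all $1<r<\infty$, and $\re Z_k(x+\ii\omega)=\Poi_xU_k(\omega)$.
\item[(iv)] $h_k(s)=4\int_0^\infty s\,m_k(\omega)(s^2+\omega^2)^{-1}\dd\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\omega>0$, the boundary value $h_k(\ii\omega)$ equals $-\ii|h_k(\ii\omega)|$ on $(\beta_k,\Omega_k)$ and is positive off $[\beta_k,\Omega_k]$. The substitutions $\omega=\beta_k\sin\theta$ and $\omega^2=\Omega_k^2(1-k'^2\sin^2\theta)$ give
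\[
 \int_0^{\beta_k}h_k(\ii\omega)\,\dd\omega=a\Omega_k\eE(k)=\pi,\qquad
 \int_{\beta_k}^{\Omega_k}|h_k(\ii\omega)|\,\dd\omega=a\Omega_k\bigl(\eK(k')-\eE(k')\bigr)=2j(k).
\]
The singularities of $h_k$ are integrable, so $Z_k$ is continuous up to the axis, where
$Z_k(\ii\omega)=j(k)+\ii a\omega/2-(\ii/2)\int_0^\omega h_k(\ii y)\,\dd y$. This proves (i) and (ii).

Since $h_k-a=O(|s|^{-2})$, the function $Z_k$ tends to a constant at rate $O(1/|s|)$. The constant is real because $Z_k$ is real on $(0,\infty)$, and its real part is zero by (ii). This proves (iii). Finally, $h_k-a\in H^{3/2}$, so $\re h_k$ is the Poisson integral of $2\pi m_k$. The two sides of (iv) are therefore analytic functions with the same real part, and both are real on $(0,\infty)$.
\end{proof}

\section{The elliptic ME family}\label{sec:family}

In this section $k=a/(2-a)$, we drop the subscript $k$, and we write $J=J(a)$. By \eqref{eq:profile} and Lemma~\ref{lem:profile}(iv),
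\begin{equation}\label{eq:psi}
 \psi(s):=as+J-Z(s)=\frac{as}{2}+\int_0^\infty m(\omega)\log\Bigl(1+\frac{s^2}{\omega^2}\Bigr)\dd\omega .
\end{equation}
On $[0,\infty)$ we have $\psi(0)=0$, and $\psi'=(a+h)/2$ decreases from $1$ to $a$, with $\psi''(x)<0$ for $x>0$. Consequently
\[
 \Lambda(x):=\psi(x)-x\psi'(x)
\]
increases from $0$ to $J$.

The transform that we want to imitate is $\e^{-n\psi(s/n)}$. We replace the part of $m$ on $(-\beta,\beta)$ by $n$ poles and leave the rest unchanged. For even $n$, define $\omega_\ell\in(0,\beta)$ by $\int_0^{\omega_\ell}m=(\ell-\frac12)/n$, $1\le\ell\le n/2$, and put
\[
 W_n(s):=\exp\Bigl\{-\frac{nas}{2}+n\!\int_0^\beta\! m(\omega)\log\omega^2\,\dd\omega-n\!\int_\Omega^\infty\! m(\omega)\log\Bigl(1+\frac{s^2}{\omega^2}\Bigr)\dd\omega\Bigr\}\prod_{\ell=1}^{n/2}\frac1{s^2+\omega_\ell^2}.
\]
This function is meromorphic off the two cuts $\{\ii\omega:|\omega|\ge\Omega\}$. Let $R_n(t)$ be the sum of the residues of $W_n(s)\e^{nst}(s+1)^{-2}$ at the points $\pm\ii\omega_\ell$ and $-1$. It is a real linear combination of $\cos(n\omega_\ell t)$, $\sin(n\omega_\ell t)$, $\e^{-nt}$ and $t\e^{-nt}$.

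\begin{definition}[Elliptic family]\label{def:family}
For even $n$, $\gamma\in(0,1)$ and $t\ge0$, set
\[
 w_{n,\gamma}(t):=\e^{-n\gamma t}\bigl(R_n(t)+n\e^{-n\Lambda(1/\gamma)}\bigr),\qquad
 f_{n,\gamma}(t):=\int_0^t\sqrt n\,\e^{-\sqrt n(t-u)}w_{n,\gamma}(u)\,\dd u .
\]
\end{definition}

The added constant will give positivity at early times, and the convolution will give it at late times. We first estimate $R_n$.

\begin{lemma}[Saddle-point estimates]\label{lem:saddle}
There is a real function $I_n$ with $|R_n(t)-I_n(t)|\le C\e^{-nJ}$ for all $t\ge0$ such that, uniformly for $x$ in compact subsets of $(0,\infty)$ and for large $n$,
\begin{align}
 |I_n(t)|&\le C\e^{n(xt-\psi(x))},\qquad t\ge0,\label{eq:Iupper}\\
 I_n(\psi'(x))&\ge c\,n^{-1/2}\e^{-n\Lambda(x)}.\label{eq:Ilower}
\end{align}
\end{lemma}

\begin{proof}
For $\re s>0$, \eqref{eq:psi} gives $W_n=\e^{-n\psi+r_n}$, where
\[
 r_n(s)=n\int_0^\beta m(\omega)\log(s^2+\omega^2)\,\dd\omega-\sum_{\ell}\log(s^2+\omega_\ell^2).
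\]
Split $[0,\beta]$ into $n/2$ intervals of $m$-mass $1/n$. Each contains one node, so $|r_n(s)|$ is at most the variation of $\omega\mapsto\log(s^2+\omega^2)$ on $[0,\beta]$. Hence $|r_n(s)|\le\beta^2/\dist(s,[-\ii\beta,\ii\beta])^2$.

Now $\re\psi(s)=a\re s+J-\re Z(s)$, $0\le\re Z\le J$, and $W_n(s)=\e^{-nas}W_n(-s)$. Thus $W_n$ is bounded in both half-planes away from $[-\ii\beta,\ii\beta]$. Since $U$ vanishes for $|\omega|\ge\Omega$, we also have $|W_n|\le C\e^{-nJ}$ on both sides of the cuts. Define
\[
 I_n(t):=\frac1{2\pi\ii}\int_{\re s=x}\frac{W_n(s)\e^{nst}}{(s+1)^2}\,\dd s,
\]
which does not depend on $x>0$. Close the contour to the left, going around the cuts. The large arcs contribute nothing in the limit, the poles contribute $R_n(t)$, and the cuts contribute at most $C\e^{-nJ}$.

By Lemma~\ref{lem:profile}(ii), $U$ is a mixture of indicators of bounded symmetric intervals. Therefore $\Poi_xU(y)$ decreases strictly to zero in $|y|$, and
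\[
 \re\psi(x+\ii y)-\psi(x)=\Poi_xU(0)-\Poi_xU(y)
\]
is positive and increasing in $|y|>0$. This gives \eqref{eq:Iupper}. It also shows that for $t=\psi'(x)$ the part of the integral with $|y|$ above any fixed positive number is exponentially smaller than $\e^{-n\Lambda(x)}$. Near $y=0$, with $s=x+\ii y$,
\[
 st-\psi(s)=-\Lambda(x)-\tfrac12|\psi''(x)|y^2+O(|y|^3).
\]
The amplitudes $\e^{r_n(s)}(s+1)^{-2}$ are analytic and uniformly bounded near $x$, hence equicontinuous. Substituting $y=v/\sqrt n$ gives
\[
 I_n(\psi'(x))=(1+o(1))\frac{\e^{r_n(x)}\,\e^{-n\Lambda(x)}}{(1+x)^2\sqrt{2\pi n|\psi''(x)|}},
\]
uniformly on compact sets. As $r_n(x)$ is real and bounded, \eqref{eq:Ilower} follows.
\end{proof}

\begin{theorem}[Lower tail of the elliptic family]\label{thm:upper}
Fix $a,\gamma\in(0,1)$. For all sufficiently large even $n$, $f_{n,\gamma}$ is a positive multiple of the density of some $X_{n,\gamma}\in\ME(n+4)$, and
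\[
 \E[X_{n,\gamma}]<1,\qquad \Prob(X_{n,\gamma}\le a)\le Cn^{5/2}\exp\bigl\{-n\bigl(\Lambda(1/\gamma)-\psi(\gamma)\bigr)\bigr\}.
\]
\end{theorem}

\begin{proof}
Write $w=w_{n,\gamma}$, $a'=\psi'(1/\gamma)$ and $b=\psi'(\gamma/2)$, so that $a<a'<\psi'(\gamma)<b<1$. By \eqref{eq:Iupper} with $x=1/\gamma$, and since $\Lambda(1/\gamma)<J$, we have $|R_n|\le C\e^{-n\Lambda(1/\gamma)}$ on $[0,a']$. Thus, for large $n$,
\begin{equation}\label{eq:wearly}
 0\le w(t)\le2n\e^{-n\Lambda(1/\gamma)},\qquad 0\le t\le a'.
\end{equation}
On $[a',b]$ we have $w(t)\ge\e^{-n\gamma t}I_n(t)>0$ by \eqref{eq:Ilower}. Integrating over $[\psi'(\gamma),\psi'(\gamma)+1/n]$ and using $\Lambda(\gamma)+\gamma\psi'(\gamma)=\psi(\gamma)$ yields
\begin{equation}\label{eq:mass}
 M_n:=\int_0^bw(t)\,\dd t\ge c\,n^{-3/2}\e^{-n\psi(\gamma)}.
\end{equation}
For $t\ge b$, \eqref{eq:Iupper} with $x=\gamma/2$ gives
\[
 |w(t)|\le Cn\,\e^{-n(\Lambda(\gamma/2)+\gamma b)}\,\e^{-n\gamma(t-b)/2}.
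\]
Strict concavity gives $\Lambda(\gamma/2)+\gamma b=\psi(\gamma/2)+(\gamma/2)\psi'(\gamma/2)>\psi(\gamma)$. Hence
\begin{equation}\label{eq:wlate}
 \int_b^\infty\e^{\sqrt n\,t}|w(t)|\,\dd t=o(M_n).
\end{equation}
It follows that $\int_0^t\e^{\sqrt n\,u}w(u)\,\dd u\ge0$ for every $t$, so $f_{n,\gamma}\ge0$.

By \eqref{eq:wlate}, $f_{n,\gamma}$ has mass $(1+o(1))M_n$, and its normalized mean is at most $b+n^{-1/2}+o(1)<1$. Its mass on $[0,a]$ is at most $\int_0^aw$, so \eqref{eq:wearly} and \eqref{eq:mass} give the tail bound. Its poles are among $-n\gamma\pm\ii n\omega_\ell$, $-n\gamma$, $-\sqrt n$, and the double pole $-n(1+\gamma)$, for a total of $n+4$.
\end{proof}

\section{The universal bound}\label{sec:lower}

We now show that no placement of the poles improves on the exponent $J(a)$. For a bounded continuous function $V$ and a bounded measurable set $B\subset\R$, define the flux
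\[
 \flux(V,B):=\limsup_{x\downarrow0}\frac1x\int_B(V-\Poi_xV)\,\dd\omega.
\]
When the Poisson integral is written out, the contribution of $B\times B$ cancels by antisymmetry. If $B=\{V>v\}$, the remaining integrand is nonnegative, and monotone convergence gives
\begin{equation}\label{eq:flux}
 \flux(V,B)=\frac1\pi\int_B\int_{\R\setminus B}\frac{V(\omega)-V(y)}{(\omega-y)^2}\,\dd y\,\dd\omega\ge0.
\end{equation}

Let $X\in\ME(n)$, $n\ge2$, have density $f$, transform $F=p/q$ and poles $z_\ell$. Put $N=n+1$ and fix a number $\eta\ge n\,\Prob(X\le a)$ with $\eta>0$. The shifted transform
\[
 G(s):=\int_0^\infty\e^{-st}f(a+t)\,\dd t=\frac{\tilde p(s)}{q(s)},\qquad\deg\tilde p<\deg q,
\]
has the same denominator. For $\re s\ge0$ we have $|F|,|G|\le1$ and
\begin{equation}\label{eq:close}
 |F(s)-\e^{-as}G(s)|\le\eta/n.
\end{equation}
Define
\begin{equation}\label{eq:U}
 U(\omega):=\frac12\log^+\frac{|F(\ii\omega)G(\ii\omega)|}{\eta^2},\qquad
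 \varphi(\omega):=\sum_\ell\frac{2|\re z_\ell|}{|\ii\omega-z_\ell|^2}.
\end{equation}
Then $U$ is continuous and compactly supported, and $\int_\R\varphi=2\pi\deg q\le2\pi n$. The next lemma says that $\varphi$ must cover both the delay $a$ and twice the flux of $U$.

\begin{lemma}[Phase budget]\label{lem:phase}
If $B\subset\{U>0\}$ is a union of $M$ disjoint intervals, then
\begin{equation}\label{eq:local}
 a|B|+2\flux(U,B)\le\int_B\varphi\,\dd\omega+\frac{\pi M}{n}.
\end{equation}
In particular, for every $v\ge0$,
\begin{equation}\label{eq:budget}
 a\,|\{U>v\}|+2\flux(U,\{U>v\})\le2\pi N.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Phi(s)=\tilde p(s)p(-s)/q(s)^2$ is bounded and analytic on $\re s\ge0$. On the axis, $\Phi=G\,\overline F\,\overline q/q$, so $|\Phi|=|FG|$. Therefore
$\frac12\log(|\Phi(x+\ii\omega)|/\eta^2)\le\Poi_xU(\omega)$, and for $\omega\in B$,
\[
 \frac{2\bigl(U(\omega)-\Poi_xU(\omega)\bigr)}{x}\le\frac{\log|\Phi(\ii\omega)|-\log|\Phi(x+\ii\omega)|}{x}.
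\]
The function $\Phi(\ii\omega)$ has no zeros on the compact closure of $B$. By the Cauchy--Riemann equations, the right side converges uniformly on $B$ to
\[
 -\frac{\dd}{\dd\omega}\arg\Phi(\ii\omega)=\varphi(\omega)-a-\theta'(\omega),\qquad
 \theta(\omega):=\arg\bigl(\e^{-\ii a\omega}G(\ii\omega)\overline{F(\ii\omega)}\bigr).
\]
On $B$, at least one of $|F|$ and $|G|$ exceeds $\eta$. By \eqref{eq:close} we may take $|\theta|\le\arcsin(1/n)\le\pi/(2n)$. The integral of $\theta'$ over each interval is thus at most $\pi/n$ in modulus, which proves \eqref{eq:local}.

The set $\{U>v\}$ is bounded and is defined by a polynomial inequality of degree at most $4n$. It has at most $2n$ components, and \eqref{eq:budget} follows.
\end{proof}

The level sets of $U$ can be arbitrary unions of intervals. We reduce to single intervals with Riesz's rearrangement inequality, as is done for nonlocal elliptic equations in \cite{ferone2021}. Call $V\ge0$ \emph{admissible} if it is continuous and compactly supported and $\{V=v\}$ is finite for every $v>0$. The function $U$ is admissible. Put $r(v)=\frac12|\{V>v\}|$ and $\rho_V=r(0)$. Then $r$ is continuous and decreases from $\rho_V$ to $0$. Let $V^*$ be the symmetric decreasing rearrangement of $V$, and set
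\[
 Y_V(s):=\frac2\pi\int_0^\infty\arctan\frac{r(v)}{s}\,\dd v,\qquad\re s>0.
\]
By Minkowski's inequality, $Y_V$ belongs to every Hardy space of finite exponent greater than one. For almost every $\omega>0$, its boundary values are
\begin{equation}\label{eq:Ybd}
 \re Y_V(\ii\omega)=V^*(\omega),\qquad
 \im Y_V(\ii\omega)=-\frac1\pi\int_0^\infty\log\left|\frac{\omega+r(v)}{\omega-r(v)}\right|\dd v.
\end{equation}

\begin{lemma}[Symmetrization]\label{lem:symm}
If $V$ is admissible, then $\Poi_xV(0)\le Y_V(x)$ for $x>0$. Moreover, for almost every $\omega\in(0,\rho_V)$, writing $\omega=r(u)$,
\[
 -2\im Y_V(\ii\omega)\le\flux(V,\{V>u\}).
\]
\end{lemma}

\begin{proof}
Write $B_v=\{V>v\}$. The Poisson kernel is symmetric and decreasing, so its integral over $B_v$ is at most $(2/\pi)\arctan(r(v)/x)$. Integration in $v$ gives the first claim.

For the second, insert the layer-cake formula into \eqref{eq:flux}:
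\[
 \flux(V,B_u)=\frac1\pi\int_0^\infty\int_{B_{\max(u,v)}}\int_{\R\setminus B_{\min(u,v)}}\frac{\dd y\,\dd y'}{(y-y')^2}\,\dd v.
\]
Riesz's inequality \cite[Theorem~3.7]{lieb2001} states that, for a symmetric decreasing kernel $\kappa\ge0$, the integral $\int_B\int_{B'}\kappa(y-y')$ does not decrease when $B$ and $B'$ are replaced by centered intervals of the same measures. If $\kappa$ is integrable, then $\int_B\int_{\R\setminus B'}\kappa=|B|\,\|\kappa\|_1-\int_B\int_{B'}\kappa$ does not increase. Take $\kappa(y)=(x^2+y^2)^{-1}$ and let $x\downarrow0$. The inner double integral above is then at least its value for centered intervals, which is
\[
 2\log\left|\frac{r(u)+r(v)}{r(u)-r(v)}\right|.
\]
The claim follows from \eqref{eq:Ybd}.
\end{proof}

We will control the real part of $Y_U$ on one portion of the axis and its imaginary part on another. The classical Keldysh--Sedov multiplier combines the two.

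\begin{lemma}[Mixed comparison]\label{lem:compare}
Let $D\in H^r$ for all $1<r<\infty$, and let $D$ be real on $(0,\infty)$. Let $0\le\beta\le\rho$. Suppose that, for almost every $\omega>0$, $\im D(\ii\omega)\ge0$ if $\beta<\omega<\rho$, and $\re D(\ii\omega)\le0$ otherwise. Then
\[
 \re(DQ)\le0\quad\text{on }\re s>0,\qquad\text{where }Q(s):=\frac{\sqrt{s^2+\beta^2}}{\sqrt{s^2+\rho^2}}.
\]
In particular, $D(x)\le0$ for $x>0$.
\end{lemma}

\begin{proof}
For $\omega>0$, $Q(\ii\omega)$ equals $\ii|Q(\ii\omega)|$ on $(\beta,\rho)$ and is positive off $[\beta,\rho]$. So $\re(DQ)\le0$ almost everywhere on the upper half of the axis, and on the lower half by conjugation. Since $Q-1\in H^{7/4}$, H\"older's inequality gives $DQ\in H^{3/2}$. The Poisson representation finishes the proof.
\end{proof}

\begin{proposition}[Extremality of the profile]\label{prop:chain}
Let $n\ge12$, $X\in\ME(n)$, $\E[X]=1$, $k\in(0,1)$ and $L=Nj(k)$. Suppose that $\eta:=\e^{-L}\ge n\,\Prob(X\le a)$. Then
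\begin{equation}\label{eq:chain}
 L-(1-a)-\frac5n\le\Poi_1U(0)\le Y_U(1)\le NZ_k(1/N).
\end{equation}
\end{proposition}

\begin{proof}
Where $|G(\ii\omega)|\ge\eta$, \eqref{eq:close} gives $|F|\ge(1-1/n)|G|$. Hence $U\ge L+\log|G|-1/n$ there. The same inequality holds elsewhere because $U\ge0$. Thus $\Poi_1U(0)\ge L+\log G(1)-1/n$. Since $\Prob(X\le a)\le1/n$, Jensen's inequality gives
\[
 G(1)\ge\E[\e^{a-X}]-\e^a/n\ge\e^{a-1}(1-\e/n)\ge\e^{a-1-4/n}.
\]
This proves the first inequality in \eqref{eq:chain}. The second is part of Lemma~\ref{lem:symm}.

For the third, apply Lemma~\ref{lem:compare} with
\begin{equation}\label{eq:D}
 D(s)=Y_U(s)-NZ_k(s/N),\qquad\beta=N\beta_k,\qquad\rho=\max(\rho_U,N\beta_k).
\end{equation}
On $(0,\beta)$ we have $\re D=U^*-L\le0$, because $|FG|\le1$. On $(\rho,\infty)$ we have $\re D=-NU_k(\omega/N)\le0$. On $(\beta,\rho)$, Lemma~\ref{lem:symm}, \eqref{eq:budget} and Lemma~\ref{lem:profile}(i) give
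\[
 \im Y_U(\ii\omega)\ge\frac{a\omega-\pi N}{2}\ge N\im Z_k(\ii\omega/N).
\]
The hypotheses are satisfied, so $D(1)\le0$.
\end{proof}

\begin{theorem}[Finite-order bound]\label{thm:lower}
For every $n\ge12$, every $0<a<1$ and every $X\in\ME(n)$ with $\E[X]=1$,
\[
 \Prob(X\le a)\ge\frac{\e^{-33}}{n}\,\e^{-(n+1)J(a)}.
\]
\end{theorem}

\begin{proof}
Choose $k$ with $a/k=2-a+12/n$. Then $a/k\le3$ and $\beta_k\ge2k/a\ge2/3$. For real $y$ with $y\ge0$,
\[
 h_k(y)\ge\frac ak\Bigl(1+\frac{y^2}{\beta_k^2}\Bigr)^{-1/2}\ge\frac ak-4y^2.
\]
With $L=Nj(k)$, it follows that $NZ_k(1/N)\le L-(1-a)-6/n+2/N^2$. This is incompatible with \eqref{eq:chain}, so $n\,\Prob(X\le a)>\e^{-Nj(k)}$. Finally, \eqref{eq:j} and $\eE\ge1$ give
$j(k)\le J(a)+(\pi^2/4)\log(1+12/n)\le J(a)+30/n$, and $30N/n<33$.
\end{proof}

\section{Asymptotics and comparisons}\label{sec:comparison}

The two bounds match on the exponential scale.

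\begin{theorem}[Optimal lower-tail law]\label{thm:main}
For every fixed $0<a<1$, with $k=a/(2-a)$,
\[
 \lim_{n\to\infty}-\frac1n\log p_n(a)=J(a)=\frac\pi2\,\frac{\eK(k')-\eE(k')}{\eE(k)}.
\]
Moreover, $J(a)\sim\pi^2(1-a)/2$ as $a\uparrow1$, and $J(a)=\log(8/a)-1+o(1)$ as $a\downarrow0$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} shows that the upper limit is at most $J(a)$. In Theorem~\ref{thm:upper}, dividing $X_{n,\gamma}$ by its mean preserves the order and cannot increase the mass on $[0,a]$. Since $p_n(a)$ is nonincreasing in $n$, the lower limit is at least $\Lambda(1/\gamma)-\psi(\gamma)$. This tends to $J(a)$ as $\gamma\downarrow0$.

The expansion at $a=1$ follows from \eqref{eq:J} and $\eE(1)=1$. At $a=0$, use $\eK(k')=\log(4/k)+o(1)$, $\eE(k')\to1$ and $\eE(k)=\pi/2+O(k^2)$.
\end{proof}

\begin{corollary}[Required order]\label{cor:order}
Fix $0<a<1$. As $\delta\downarrow0$, the least order of a mean-one law with $\Prob(X\le a)\le\delta$ is asymptotic to $\log(1/\delta)/J(a)$ in the ME class, and to $\log(1/\delta)/(a-1-\log a)$ in the PH class.
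\end{corollary}

\begin{proof}
The ME statement follows from Theorem~\ref{thm:main}. Let $T_n$ be Erlang of order $n$ and mean one. By \cite{ocinneide1991}, $\E[g(X)]\ge\E[g(T_n)]$ for every convex $g$ and every mean-one $X\in\PH(n)$. Hence, for $0<\xi<a$,
\[
 a\,\Prob(X\le a)\ge\E[(a-X)^+]\ge\E[(a-T_n)^+]\ge\xi\,\Prob(T_n\le a-\xi).
\]
By Cram\'er's theorem and $\xi\downarrow0$, the optimal PH exponent is that of $T_n$, namely $a-1-\log a$.
\end{proof}

The last column of Table~\ref{tab:rates} is therefore the limiting ratio of the PH order to the ME order.

\begin{table}[ht]
\centering
\caption{Optimal lower-tail exponents per unit of order.}\label{tab:rates}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
$a$ & ME: $J(a)$ & PH: $a-1-\log a$ & ratio\\
\midrule
0.10 & 3.33 & 1.40 & 2.37\\
0.50 & 1.46 & 0.193 & 7.54\\
0.75 & 0.796 & $3.77\times10^{-2}$ & 21.1\\
0.90 & 0.375 & $5.36\times10^{-3}$ & 69.9\\
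0.99 & 0.0468 & $5.03\times10^{-5}$ & 929\\
\bottomrule
\end{tabular}
\end{table}

We next show that the frequency distribution of the elliptic family is forced.

\begin{theorem}[Poles of optimal sequences]\label{thm:poles}
Fix $0<a<1$ and put $k=a/(2-a)$. Suppose that, along a sequence of orders $n\to\infty$, the mean-one laws $X_n\in\ME(n)$ satisfy $\Prob(X_n\le a)=\e^{-nJ(a)+o(n)}$. Let $z_{\ell}$ be the poles of $X_n$. Then $n^{-1}\sum_\ell\delta_{z_\ell/n}$ converges weakly to the probability measure $m_k(\omega)\,\dd\omega$ on the segment $\{\ii\omega:|\omega|<\beta_k\}$.
\end{theorem}

\begin{proof}
Take $\eta=n\,\Prob(X_n\le a)$ and $L=-\log\eta$, and define $k_n$ by $Nj(k_n)=L$. Then $L/n\to J(a)$ and $k_n\to k$. Apply Proposition~\ref{prop:chain} with modulus $k_n$. Since $NZ_{k_n}(1/N)=L-(1-a)+o(1)$, each inequality in \eqref{eq:chain} has slack $o(1)$. Also $\rho_U\le\pi N/a$ by \eqref{eq:flux} and \eqref{eq:budget}. We first deduce that
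\begin{equation}\label{eq:L1}
 u_n(\omega):=U(n\omega)/n\longrightarrow U_k(\omega)\quad\text{in }L^1(\R).
\end{equation}

With $D$ and $Q$ as in \eqref{eq:D}, $-\re(DQ)$ is a nonnegative harmonic function whose value at $1$ is $o(1)$. By Harnack's inequality, its value at $nx$ is $o(n)$ for each fixed $x>0$. On the positive axis $Q\ge\beta/\rho\ge c$. Hence $\Poi_xu_n^*(0)=Y_U(nx)/n\to\Poi_xU_k(0)$. The functions $u_n^*$ are symmetric decreasing, uniformly bounded, and supported in a fixed interval. By Helly's theorem they are relatively compact in $L^1$. An even integrable function is determined by these Poisson integrals, by uniqueness of the Stieltjes transform. So $u_n^*\to U_k$ in $L^1$.

To remove the rearrangement, let $B_v=\{U>v\}$, $B_v^*=(-r(v),r(v))$, $d(v)=|B_v^*\setminus B_v|$ and $g(\omega)=(1+\omega^2)^{-1}$. At least half of $B_v^*\setminus B_v$ lies in $|\omega|\le r-d/4$, while $g\le g(r)$ on $B_v\setminus B_v^*$. Therefore
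\[
 \int_{B_v^*}g-\int_{B_v}g\ge\frac d2\bigl(g(r-d/4)-g(r)\bigr)\ge\frac{d^3}{32(1+r^2)^2}\ge\frac{c\,d^3}{n^4}.
\]
The integral of the left side over $v\in[0,L]$ is $\pi(Y_U(1)-\Poi_1U(0))=o(1)$. H\"older's inequality gives $\|U-U^*\|_1=2\int_0^Ld(v)\,\dd v=o(n^2)$. This proves \eqref{eq:L1}.

Now let $I=(y_0-\tau,y_0+\tau)$ have closure in $(-\beta_k,\beta_k)$. Put $\chi(y)=\log(2-(y-y_0)^2/\tau^2)$ on $I$ and $\chi=0$ elsewhere. For $0<\xi<J(a)$, set
\[
 V(\omega)=U(\omega)-L+\lceil\xi n\rceil\chi(\omega/n),\qquad B=\{V>0\}.
\]
For large $n$, $B\subset nI\cap\{U>0\}$. Within $nI$, the set $B$ is defined by a polynomial inequality of degree $O(n)$, so it has $O(n)$ components. By \eqref{eq:L1}, $|nI\setminus B|=o(n)$. Using \eqref{eq:flux} and \eqref{eq:L1},
\[
 \flux(V,B)\ge\frac1\pi\int_B\int_{|y|>n\beta_k}\frac{L-U(y)}{(\omega-y)^2}\,\dd y\,\dd\omega
 =n\int_I\frac{2\pi m_k(\omega)-a}{2}\,\dd\omega+o(n).
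\]
In the last step we used that, for $|\omega|<\beta_k$, the integral $\pi^{-1}\int(j(k)-U_k(y))(\omega-y)^{-2}\dd y$ equals $-\re Z_k'(\ii\omega)$.

For $\chi_n=\chi(\cdot/n)$, Plancherel's theorem gives $\|\chi_n-\Poi_x\chi_n\|_2\le x\|\chi_n'\|_2\le Cxn^{-1/2}$. Thus $\flux(U,B)\ge\flux(V,B)-C\lceil\xi n\rceil$, with $C$ depending only on $I$. Insert this into \eqref{eq:local}, let $n\to\infty$, and then let $\xi\downarrow0$:
\[
 \liminf_{n\to\infty}\int_I\frac{\varphi(n\omega)}{2\pi}\,\dd\omega\ge\int_Im_k(\omega)\,\dd\omega .
\]
The measures $\varphi(n\omega)\,\dd\omega/(2\pi)$ have mass at most one, so they converge weakly to $m_k$ restricted to $(-\beta_k,\beta_k)$. By \eqref{eq:U}, they are mixtures, with weights $1/n$, of Cauchy laws with centers $\im z_\ell/n$ and scales $|\re z_\ell|/n$. The limit has compact support, so only $o(n)$ of the scales can exceed any fixed positive number. The centers therefore have the same limit law, which proves the theorem.
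\end{proof}

\begin{corollary}[Real and harmonic laws]\label{cor:subclasses}
Fix $0<a<1$. Restrict the infimum in \eqref{eq:pn} either to laws with real poles, or to harmonic densities $\e^{-\sigma t}T(\omega t)$, where $\sigma,\omega>0$ and $T$ is a nonnegative trigonometric polynomial of degree at most $(n-1)/2$. In both cases the restricted infimum $\hat p_n(a)$ satisfies $\limsup_n-n^{-1}\log\hat p_n(a)<J(a)$.
\end{corollary}

\begin{proof}
Otherwise Theorem~\ref{thm:poles} would apply to a sequence in the subclass. Real poles can only give a limit on the real axis. In the harmonic case the poles are simple, and would occupy all but $o(n)$ terms of a vertical arithmetic progression with at most $n$ terms. Their imaginary parts would then have a uniform or degenerate limit. The density \eqref{eq:m} is neither.
\end{proof}

Finally, consider errors on both sides of the unit delay. Without constraining the mean, put $q_n(\varepsilon):=\inf\{\Prob(|X-1|>\varepsilon):X\in\ME(n)\}$.

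\begin{theorem}[Narrow windows]\label{thm:window}
There is an absolute constant $C$ such that, for $n\ge12$ and $0<\varepsilon\le1/16$,
\[
 \frac1{3n}\exp\Bigl\{-\frac{\pi\varepsilon(n+1)}{1-\varepsilon}\Bigr\}\le q_n(\varepsilon)\le Cn\exp\bigl\{-\pi\varepsilon n(1-5\sqrt\varepsilon)\bigr\}.
\]
Hence $-\log q_n(\varepsilon)\sim\pi\varepsilon n$ whenever $\varepsilon\to0$ and $\varepsilon n/\log n\to\infty$.
\end{theorem}

\begin{proof}
For the lower bound, let $\delta=\Prob(|X-1|>\varepsilon)$, and define $U$ with $a=1-\varepsilon$ and $\eta=n\delta$. The entire function $\Psi(s)=\E[\e^{-s(X-1)};|X-1|\le\varepsilon]$ satisfies $|\Psi(s)|\le\e^{\varepsilon|\re s|}$. Where $U=0$, we have $|\Psi(\ii\omega)|\le\min(|F|,|G|)+\delta\le2\eta$. So $V(\omega)=\log^+(|\Psi(\ii\omega)|/(2\eta))$ is admissible, and $\rho_V\le\rho_U\le\pi N/a$ by \eqref{eq:budget}.

The Poisson bound in each half-plane gives $\log(|\Psi(\pm x+\ii\omega)|/(2\eta))\le\varepsilon x+\Poi_xV(\omega)$. On $\{V>0\}$, the average of the two left sides is $V(\omega)+O(x^2)$. Hence $\flux(V,B)\le\varepsilon|B|$ for every level set $B$, and Lemma~\ref{lem:symm} gives $\im Y_V(\ii\omega)\ge-\varepsilon\omega$ on $(0,\rho_V)$. Lemma~\ref{lem:compare} now applies to
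\[
 D(s)=Y_V(s)-\varepsilon\Bigl(\sqrt{s^2+\rho_V^2}-s\Bigr),\qquad\beta=0,\quad\rho=\rho_V.
\]
It gives $\Poi_xV(0)\le\varepsilon\rho_V$. Letting $x\downarrow0$, we get $(1-\delta)/(2n\delta)\le\e^{\pi\varepsilon N/a}$, which implies the lower bound.

For the upper bound we use a main kernel times a tail suppressor, as in \cite{bp-harmonic}, taking both to be Dolph--Chebyshev kernels \cite{dolph1946}. Put $d=\sqrt\varepsilon$ and $\tau=1+2d$. With $T_M$ the Chebyshev polynomial of degree $M$, let
\[
 C_{M,y}(t)=\left[\frac{T_M\bigl(\cos(\pi(t-1)/\tau)\sec(\pi y/\tau)\bigr)}{T_M\bigl(\sec(\pi y/\tau)\bigr)}\right]^2.
\]
This is a trigonometric polynomial of degree $M$ and period $\tau$, with values in $[0,1]$ and $C_{M,y}(1)=1$. Since $\sec\ge\cosh$ on $[0,\pi/2)$, it is at most $4\e^{-2\pi My/\tau}$ when $\dist(t-1,\tau\Z)\ge y$. Take $M_2=\lceil dn\rceil$, $M_1=\lfloor(n-1)/2\rfloor-M_2$, and
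\[
 g(t)=\e^{-\pi\varepsilon n(t-1)}\,C_{M_2,d}(t)\,C_{M_1,\varepsilon}(t).
\]
After normalization, $g$ is a density in $\ME(n)$. The product of its first two factors is at most $4$ on $[0,1-d]$ and at most $\e^{\pi\varepsilon dn}$ afterwards. Since $2M_1/\tau\ge n(1-4d)-4$, we get $g\le C\e^{-\pi\varepsilon n(1-5d)}$ on the part of $[0,2]$ outside the window. Also $\int_2^\infty g\le\e^{-\pi\varepsilon n}/(\pi\varepsilon n)$. By Bernstein's inequality, $g\ge1/2$ on $[1-1/(2\pi n),1]$, so $\int_0^\infty g\ge c/n$. This proves the bound when $\varepsilon n\ge1$. For $\varepsilon n<1$ it is trivial.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For ME laws, the elliptic function $J(a)$ plays the role that the Erlang exponent $a-1-\log a$ plays for PH laws: at each fixed $a<1$, it is the best possible exponential rate for the probability of ending early. Near the mean, the exponent is linear rather than quadratic in the tolerance. The advantage that \cite{bp-fejer} established for the variance thus persists for exponentially rare errors. All but three poles of the elliptic family share one real part, so common damping remains a good design principle, whereas equal spacing of the frequencies costs an exponential factor.

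Several questions remain. Our construction is asymptotic and gives no explicit order from which it is a density. We do not know the size of the $o(n)$ term in Theorem~\ref{thm:main}. For a two-sided window of fixed width, Theorem~\ref{thm:window} gives only bounds, and the exact exponent is open.

\end{document}
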